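\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}

\title{The Price of Triangle-Free Communication in\\ Gossip-Based Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip algorithm of Salehisadaghiani and Pavel for games on graphs, the players may discard every link of the interference graph outside a maximal triangle-free subgraph. We determine how much speed this can cost. We consider unconstrained, strongly monotone quadratic games with condition number at most $\kappa$, where $\kappa$ is sufficiently large in terms of the graph. Speed is measured by the worst-case mean-square time constant, minimized over the gossip probabilities and the players' constant step sizes. For an interference graph with edge set $E_I$ and maximum degree $\Delta$, the time constant is of order $|E_I|\kappa^2$ when all links are available, and it is $O(\sqrt{\Delta}\,|E_I|\kappa^2)$ on every maximal triangle-free subgraph. The factor $\sqrt\Delta$ is sharp: there are graphs with $\Delta^{1+o(1)}$ players on which every triangle-free subgraph loses it. For each fixed $\delta>0$, the graphs can be chosen so that discarding any fraction $\delta$ of the links already loses a factor of order $\sqrt\Delta$. On these graphs, every maximal triangle-free subgraph retains the best spectral gap of the expected communication matrix up to a constant factor. The loss comes from unequal estimation lags, which act on the Jacobian of the game as a Schur multiplier.
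\end{abstract}

\section{Introduction}
In a graphical game, the cost of a player depends on its own action and on the actions of its neighbors in an \emph{interference graph} $G_I$. Salehisadaghiani and Pavel \cite{SP16} observed that interfering players need not talk to each other. If they have a common neighbor, that neighbor already estimates both actions and can relay them. Their gossip algorithm therefore runs on any \emph{communication graph} $G_C\subseteq G_I$ that contains a maximal triangle-free subgraph $G_m$ of $G_I$.

In this work we ask what the discarded links cost in speed. One might expect a constant factor, since every message needs at most two hops. Indeed, the gossip probabilities on any $G_m$ can be chosen so that the estimates of a fixed action converge as fast, up to a constant, as under uniform gossip on $G_I$. We show that the search for an equilibrium can nevertheless become slower by almost the square root of the number of players.

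\emph{Literature review.} Gossip for games with a complete interference graph is studied in \cite{SP16b}. The papers \cite{SP16,SP18} treat general interference graphs. Following \cite{Boyd}, they relate the convergence time to the second largest eigenvalue $\gamma$ of the expected communication matrix. Geometric rates for synchronous schemes in which everyone estimates every action are proved in \cite{TSN}. The framework of \cite{END} allows the estimates to be assigned freely to the players and also gives linear convergence. We know of no earlier result that compares the best attainable rates on $G_m$ and on $G_I$. That delays restrict the step sizes of gradient play is familiar; see, e.g., \cite{ACC}. The number of edges of $G_m$ is studied in combinatorics under the name of saturation \cite{KS}.

Our main tool is the theory of Schur multipliers. Davidson and Donsig \cite{DD} show that the largest multiplier norm of a bounded matrix on a $\Delta$-regular pattern has order $\sqrt\Delta$. Counting and generalization bounds for this norm appear in \cite{LMSS,SS}. In our problem the matrix is neither arbitrary nor random. It is produced by a designer who sees $G_I$ and then chooses the links and their probabilities.

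We study unconstrained quadratic games with condition number at most $\kappa$, and constant step sizes. Let $\tau_\kappa(G_C)$ be the worst-case mean-square time constant on $G_C$, with gossip probabilities and step sizes tuned to the graphs and to $\kappa$ (Definition~\ref{def}). For all $\kappa$ beyond a threshold depending on $G_I$, we prove
\[
\tfrac13|E_I|\kappa^2\le\tau_\kappa(G_I)\le14|E_I|\kappa^2,
\qquad
\tau_\kappa(G_m)\le56\sqrt\Delta\,|E_I|\kappa^2
\]
(Theorem~\ref{upper} and Corollary~\ref{cor}). Our main result, Theorem~\ref{main}, gives interference graphs on which the last bound is tight up to a constant for \emph{every} choice of $G_m$. The slowdown there is $N^{1/2-o(1)}$ for $N$ players, and $\gamma$ does not detect it (Remark~\ref{gap}).

\subsection{Graph and Matrix Notions}
All subgraphs are spanning. A triangle-free subgraph of $G$ is \emph{maximal} if every other edge of $G$ closes a triangle with two of its edges. A vertex set is \emph{independent} if it contains no edge. A \emph{diamond} consists of two triangles with a common edge, called its \emph{spine}; the other two vertices are its \emph{tips}.

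We write $\|\cdot\|$ for Euclidean and spectral norms, $\circ$ for the entrywise product, $\langle X,Y\rangle=\sum X_{ij}Y_{ij}$, and $\iota=\sqrt{-1}$. The \emph{Schur multiplier norm} of a real matrix is
\[
\|X\|_S:=\min\{\max_i\|u_i\|\max_j\|v_j\| : X_{ij}=u_i^Tv_j\ \ \forall i,j\}.
\]
It is at least $\max|X_{ij}|$, is at most the largest Euclidean norm of a column, and is invariant under transposition. We use three results of Grothendieck.
\begin{enumerate}
\item[(G1)] $\|A\circ X\|\le\|A\|\|X\|_S$ \cite[Thm.~1.1]{DD}.
\item[(G2)] If $Y$ has norm at most $1$ in the norm dual to $\|\cdot\|_S$, then $Y_{ij}=\zeta_iB_{ij}\zeta'_j$ with $\|B\|\le1$ and nonnegative unit vectors $\zeta,\zeta'$ \cite[(1.4)]{Pisier}.
\item[(G3)] If $\|X\|_S\le1$, then $X/2$ is a convex combination of matrices $\sigma\sigma'^T$, where $\sigma,\sigma'$ have entries $\pm1$. This is the dual form of Grothendieck's inequality \cite[Thm.~1.1]{Pisier}, whose constant is less than $2$.
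\end{enumerate}

\section{Problem Statement}
Let $V$ be a set of $N\ge2$ players with actions $x_i\in\mathbb R$. Let $N_I(i)$ be the set of neighbors of $i$ in $G_I(V,E_I)$, and let $\tilde N_I(i):=N_I(i)\cup\{i\}$. The cost $J_i$ depends only on the actions indexed by $\tilde N_I(i)$. The communication graph $G_C(V,E_C)$ is always a subgraph of $G_I$. Assumptions~\ref{a1} and~\ref{a2} hold throughout.

\begin{assumption}\label{a1}
$G_I$ is an undirected connected graph whose degrees are at most $\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
The costs are quadratic, with pseudo-gradient $[\nabla_{x_i}J_i]_{i\in V}=A(x-x^*)$. Here $\|A\|\le1$ and $x^TAx\ge\mu\|x\|^2$ for all $x$, where $\mu=1/\kappa$ and $\kappa\ge3$.
\end{assumption}

Let $\mathcal Q_\kappa$ be the set of such matrices $A$ with $A_{il}=0$ for $l\notin\tilde N_I(i)$. Each of them defines a game whose unique Nash equilibrium is $x^*$. By translation we take $x^*=0$. The design rule of \cite{SP16}, which we impose only where stated, is the following.

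\begin{assumption}\label{a3}
$G_m\subseteq G_C\subseteq G_I$ for a maximal triangle-free subgraph $G_m$ of $G_I$.
\end{assumption}

We want to compare the best rate that can be guaranteed over $\mathcal Q_\kappa$ on such a $G_C$ with the best rate on $G_I$.

\section{The Gossip Algorithm and Its Lags}
The parameters are a probability distribution $p=(p_e)$ on $E_C$, with zeros allowed, and step sizes $\alpha_i>0$. Put $p_e=0$ for $e\notin E_C$, and let
\[
p_i:=\sum_{e\ni i}p_e,\qquad a_i:=p_i\alpha_i .
\]
With constant step sizes and no projection, the algorithm of \cite{SP16} is as follows.

\noindent 1- \textbf{\emph{Initialization Step:}} Player $i$ holds $x_i$ and an arbitrary estimate $\tilde x^i_l$ for each $l\in N_I(i)$. We set $\tilde x^i_i:=x_i$.

\noindent 2- \textbf{\emph{Gossiping Step:}} An edge $\{i,j\}$ is drawn from $p$, independently of the past. Player $i$ forms $\hat x^i_l=(\tilde x^i_l+\tilde x^j_l)/2$ for $l\in N_I(i)\cap\tilde N_I(j)$, and player $j$ acts symmetrically. All other estimates are unchanged.

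\noindent 3- \textbf{\emph{Local Step:}} Player $i$ replaces $x_i$ by $x_i-\alpha_i\big(A_{ii}x_i+\sum_{l\in N_I(i)}A_{il}\hat x^i_l\big)$, and likewise player $j$. The estimates $\hat x$ are carried to the next iteration.

\begin{definition}\label{def}
The time constant $\tau(A,p,\alpha)\in[0,\infty]$ is the infimum of all $t>0$ such that $\E\|x(k)\|^2=O(e^{-k/t})$ from every initial state. The optimal worst-case time constant is
\[
\tau_\kappa(G_C):=\inf_{p,\alpha}\ \sup_{A\in\mathcal Q_\kappa}\tau(A,p,\alpha).
\]
\end{definition}

Give each edge $e$ the conductance $p_e/2$. Let $\Lap_l$ be the Laplacian of the network induced on $\tilde N_I(l)$, with the row and column of $l$ deleted. We call $p$ \emph{admissible} if all these networks are connected, that is, if every $\Lap_l$ is positive definite. Only admissible $p$ matter. Indeed, suppose $i$ is cut off from $l$ in $\tilde N_I(l)$. A common wrong estimate of $x_l$ in the component of $i$ then persists forever. This gives $\tau=\infty$ when $A$ is $I/2$ with the single additional entry $A_{il}=1/4$.

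Let $r^i_l:=\tilde x^i_l-x_l$ and $r_l:=[r^i_l]_{i\in N_I(l)}$. Write $\hat r$ for these errors after gossiping, and $v:=x(k+1)-x(k)$. Then $\hat r_l=W_lr_l$ for a random symmetric matrix $0\preceq W_l\preceq I$ with mean $I-\Lap_l$. The estimates of player $i$ change only when $i$ is active. Hence, with expectation conditional on the current state,
\begin{equation}\label{dyn}
r_l(k+1)=\hat r_l-v_l\one,\qquad
\E v_i=-a_i\Big[(Ax)_i+\sum_{l\in N_I(i)}A_{il}\Big(r^i_l-\frac{(\Lap_lr_l)_i}{p_i}\Big)\Big].
\end{equation}

For admissible $p$ and $\{i,l\}\in E_I$, define the \emph{lag}, the \emph{effective lag} and the \emph{round-trip lag} by
\begin{equation}\label{lags}
H_{il}:=(\Lap_l^{-1}\one)_i,\qquad T_{il}:=H_{il}-1/p_i,\qquad R_{il}:=H_{il}+H_{li}.
\end{equation}
All other entries of $H,T,R$ are zero, and $\bar H:=\max H_{il}$. Consider the continuous-time walk on $\tilde N_I(l)$ that crosses $e$ at rate $p_e/2$. Its hitting time $\xi_{il}$ from $i$ to $l$ satisfies
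\begin{equation}\label{hit}
\E\xi_{il}=H_{il},\qquad \E\xi_{il}^2=2(\Lap_l^{-2}\one)_i,\qquad
\E e^{-s\xi_{il}}=1-s\big((sI+\Lap_l)^{-1}\one\big)_i .
\end{equation}

\begin{lemma}\label{basic}
Let $p$ be admissible and let $\operatorname{Re}s>-1/\bar H$.
\begin{enumerate}[i)]
\item $\Lap_l\succeq I/\bar H$ and $H_{il}\ge2/p_i$. In particular $T_{il}\ge H_{il}/2$.
\item $g_{il}(s):=(1+s/p_i)\E e^{-s\xi_{il}}$ is the Laplace transform of a nonnegative random variable with mean $T_{il}$ and second moment at most $2\bar H^2$.
\item Call $s$ a \emph{root} if some nonzero $z\in\mathbb C^N$ satisfies
\begin{equation}\label{root}
\Big(\frac s{a_i}+A_{ii}\Big)z_i+\sum_{l\in N_I(i)}A_{il}\,g_{il}(s)z_l=0\qquad\forall i\in V.
\end{equation}
If $\tau(A,p,\alpha)\le t<\infty$, then every root satisfies $|1+s|^2\le e^{-1/t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The symmetric matrix $\Lap_l^{-1}$ is entrywise nonnegative, with row sums at most $\bar H$. Thus $\Lap_l\succeq I/\bar H$ and $\E\xi_{il}^2\le2\bar H^2$. The walk leaves $i$ at rate at most $p_i/2$. By thinning, $\xi_{il}=\xi'+\xi''$, where $\xi'$ is exponential with rate $p_i/2$ and $\xi''\ge0$ is independent of it. This proves i). Since $(1+s/p_i)\E e^{-s\xi'}=\frac12+\frac12\E e^{-s\xi'}$, the variable in ii) is obtained by dropping $\xi'$ with probability $1/2$.

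For iii), take $x=z$ and $r_l=-sz_l(sI+\Lap_l)^{-1}\one$. Then $z_l+r^i_l=z_l\E e^{-s\xi_{il}}$ and $-\Lap_lr_l=s(r_l+z_l\one)$. By \eqref{dyn} and \eqref{root}, the mean dynamics multiply this state by $1+s$. Now apply Jensen's inequality to its real and imaginary parts.
\end{proof}

\section{Upper Bounds on the Convergence Time}
\begin{lemma}\label{lyap}
Let $p$ be admissible. Suppose that $X_{il}=H_{il}$ whenever $\{i,l\}\in E_I$, and that $\|X\|_S\le\Gamma$. Then $\tau_\kappa(G_C)\le7\Gamma\kappa^2$ for all sufficiently large $\kappa$.
\end{lemma}
\begin{proof}
Put $\Xi=13\Gamma/2$, $a=\mu/\Xi$, $\alpha_i=a/p_i$ and $P=\operatorname{diag}(p_i)$. Implied constants depend only on $G_I$ and $p$. By Lemma~\ref{basic}, $\|P^{-1}\|\le\Gamma/2$. The off-diagonal part $A_0$ of $A$ has norm at most $2$, so (G1) gives
\[
\|A\circ T\|=\|A_0\circ X-P^{-1}A_0\|\le3\Gamma .
\]

We use the usual change of variables for systems with two time scales. Let $(\tilde Ar)_i=\sum_lA_{il}r^i_l$, let $\Lap=\operatorname{diag}(\Lap_l)$, and set
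\[
B=\tilde A\Lap^{-1}-P^{-1}\tilde A,\qquad y=x-aBr .
\]
By \eqref{dyn}, $\E v=-a(Ax+B\Lap r)$, and the increment of $y$ is
\[
y^+-y=v-aB(\hat r-r)+a(A\circ T)v .
\]
Since $\E(\hat r-r)=-\Lap r$, we get
\begin{align*}
\E(y^+-y)&=-aAy-a^2(A\circ T)Ay+O(a^2\|r\|),\\
y^+-y&=-aP^{-1}\chi Ay+O(a\|r\|+a^2\|y\|),
\end{align*}
where the diagonal matrix $\chi$ indicates the two active players. Moreover, $\E\|P^{-1}\chi Ay\|^2\le\Gamma\|y\|^2/2$ and $\E\|\hat r\|^2\le(1-\lambda)\|r\|^2$, where $\lambda=\lambda_{\min}(\Lap)$. For small $a$, Young's inequality now gives a constant $C$ with
\begin{align*}
\E\|y^+\|^2&\le(1-2a\mu+a^2\Xi+Ca^3)\|y\|^2+Ca\|r\|^2,\\
\E\|r^+\|^2&\le(1-\lambda/2)\|r\|^2+Ca^2\|y\|^2 .
\end{align*}
Hence $\|y\|^2+(4Ca/\lambda)\|r\|^2$ contracts in expectation by the factor $1-\mu^2/\Xi+O(\mu^3)$, uniformly over $\mathcal Q_\kappa$. As $\Xi<7\Gamma$, the lemma follows.
\end{proof}

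\begin{theorem}\label{upper}
For all sufficiently large $\kappa$, $\tau_\kappa(G_I)\le14|E_I|\kappa^2$, and every $G_C$ satisfying Assumption~\ref{a3} has $\tau_\kappa(G_C)\le56\sqrt\Delta\,|E_I|\kappa^2$.
\end{theorem}
\begin{proof}
For uniform $p$ on $E_I$ we have $\Lap_l\one=\one/(2|E_I|)$. All lags equal $2|E_I|$, so Lemma~\ref{lyap} applies with a constant matrix $X$.

For $G_C$ we use path comparison, as in \cite{DS}. For each $\{i,l\}\in E_I$, choose a path of length at most two from $i$ to $l$ in $G_m$. It lies in $\tilde N_I(i)\cap\tilde N_I(l)$. Let $n_e$ count the paths through $e$, and take $p_e$ proportional to $n_e$. Then $p_e\ge n_e/(2|E_I|)$. For a function $f$ on $\tilde N_I(l)$ with $f_l=0$,
\[
\sum_if_i^2\le2\sum_{\{i,j\}\subseteq\tilde N_I(l)}n_{\{i,j\}}(f_i-f_j)^2\le8|E_I|\,f^T\Lap_lf .
\]
Therefore
\begin{equation}\label{ground}
\Lap_l\succeq I/(8|E_I|)\qquad\forall l\in V.
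\end{equation}
Each column of $H$ thus has norm at most $8\sqrt\Delta\,|E_I|$. Apply Lemma~\ref{lyap} with $X=H$.
\end{proof}

\section{Lower Bounds on the Convergence Time}
We now prove a partial converse to Lemma~\ref{lyap} that holds for all step sizes. In this section, fix $G_C\subseteq G_I$ and a finite number
\begin{equation}\label{theta}
\theta>\liminf_{\kappa\to\infty}\tau_\kappa(G_C)/\kappa^2 .
\end{equation}
There is a sequence $\mu\to0$, with admissible $p$ and step sizes $\alpha$ depending on $\mu$, such that $\tau(A,p,\alpha)\le\theta/\mu^2$ on $\mathcal Q_\kappa$. Limits refer to this sequence, and we pass to subsequences freely. By Lemma~\ref{basic}, every root of every game in $\mathcal Q_\kappa$ satisfies
\begin{equation}\label{stable}
|1+s|\le e^{-\mu^2/(2\theta)},\quad\text{and in particular}\quad\operatorname{Re}s<0 .
\end{equation}
For $A=\mu I$, an iteration multiplies $\E x_i$ by $1-\mu a_i$. For $A=I$, it multiplies $\E x_i^2$ by $1-p_i\alpha_i(2-\alpha_i)$. Hence $(1-o(1))\mu/(2\theta)\le a_i<2p_i$, and we may assume that
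\begin{equation}\label{q}
q_i:=\lim\mu/a_i\in[0,2\theta]\quad\text{exists for every }i.
\end{equation}

The first lemma shows that $p$ cannot degenerate as $\kappa$ grows.

\begin{lemma}\label{compact}
$\bar H$ is bounded along the sequence.
\end{lemma}
\begin{proof}
Choose $i,l$ with $H_{il}=\bar H$. Put $\Phi=g_{il}g_{li}$, $b=\mu\max(a_i,a_l)\le2\mu$ and $\beta=b\bar H$. For small $\mu$ we have $a_ia_l\ge b/(3\theta)$. By Lemma~\ref{basic}, $\Phi$ is the Laplace transform of a nonnegative variable with mean in $[\bar H/2,2\bar H]$ and second moment at most $8\bar H^2$. We use games that agree with $\mu I$ outside the $2\times2$ block of $i$ and $l$.

\emph{Step 1: $\beta$ is bounded.} Take $A_{ii}=A_{ll}=1/2$ and $A_{il}=A_{li}=\mu-1/2$. Then $s$ is a root if
\[
(1+2s/a_i)(1+2s/a_l)=(1-2\mu)^2\Phi(s).
\]
At $s=0$ the left side is larger. At $s_0=-12\mu/\bar H$, Jensen's inequality bounds the right side below by $(1-2\mu)^2e^{6\mu}$, which is at least $1$ for small $\mu$. So the right side is at least the left side at $\max(s_0,-a_i/2,-a_l/2)$, and there is a root in $[s_0,0)$. By \eqref{stable}, $\mu\bar H\le36\theta$ for small $\mu$. Thus $\beta\le72\theta$.

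\emph{Step 2: $\beta\to0$.} Take $A_{ii}=A_{ll}=\mu$ and $A_{il}=-A_{li}=c$ with $c^2\le1/2$. Then $s$ is a root if $1+c^2\Lambda(s)=0$, where
\[
\Lambda(s):=\frac{a_ia_l\Phi(s)}{(s+\mu a_i)(s+\mu a_l)} .
\]
By \eqref{stable}, $\Lambda$ omits $(-\infty,-2]$ on the closed right half-plane. We exploit the omitted ray as in gain-margin theory \cite{Tan}. The function $\sqrt{\Lambda+2}$ has positive real part, so by Harnack's inequality $s^2(\Lambda(s)+2)$ is nondecreasing for $s>0$. Comparing $s=b$ with $s=tb$, where $t>1$, gives
\begin{equation}\label{harnack}
e^{-2\beta}/4\le\Phi(b)/4\le\Phi(tb)+6\theta t^2b .
\end{equation}

Let $s>0$. Entrywise, $(sI+\Lap_l)\Lap_l^{-1}\one\le(1+s\bar H)\one$ and $(sI+\Lap_l)^{-1}\ge0$. With \eqref{hit} and $H_{il}=\bar H$, this yields $\E e^{-s\xi_{il}}\le1/(1+s\bar H)$. The walk defining $\xi_{li}$ leaves $l$ at rate at most $p_l/2$ and enters $i$ at rate at most $p_i/2$. Hence $\E e^{-s\xi_{li}}\le1/(1+2s/\min(p_i,p_l))$. Since $\max(p_i,p_l)\ge b/(2\mu)$, we obtain
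\[
\Phi(tb)\le\frac{1+2\mu t}{1+t\beta}.
\]
If $\beta$ had a positive limit point, then letting $\mu\to0$ and afterwards $t\to\infty$ would contradict \eqref{harnack}.

\emph{Step 3: $\bar H$ is bounded.} Let $\omega_0=3\sqrt{b/\bar H}$, so that $\omega_0\bar H\to0$. For small $\mu$ and $0\le\omega\le\omega_0$, the moment bounds give $|\Phi(\iota\omega)|\ge1/2$ and $\arg\Phi(\iota\omega)\le-\omega\bar H/4$. The continuous argument of $\Lambda(\iota\omega)$ starts at $0$. At $\omega_0$ it is at most $-\pi+2b/\omega_0-\omega_0\bar H/4<-\pi$. Thus $\Lambda(\iota\omega)$ is negative for some $\omega\le\omega_0$, and there
\[
2>|\Lambda(\iota\omega)|\ge\frac{a_ia_l}{2(\omega_0^2+b^2)}\ge\frac1{6\theta(9/\bar H+b)} .
\]
As $b\to0$, this bounds $\bar H$.
\end{proof}

By Lemma~\ref{compact} and Lemma~\ref{basic}~i), we may assume that $p$ converges to an admissible distribution $p^\infty$ on $E_C$. In the rest of this section, $T$ and $R$ refer to $p^\infty$. The next lemma compares the growth that lags cause in an oscillation with the damping that monotonicity provides.

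\begin{lemma}\label{osc}
Let $V_1,V_2\subseteq V$ be disjoint. Let $C$ be a fixed real $V_1\times V_2$ matrix, supported on $E_I$, that has $1$ as a simple singular value with unit singular vectors $u,v$. Let $\omega>0$ tend to $0$ in such a way that $\mu a_i/\omega^2\to\eta_i<\infty$ on $V_1\cup V_2$. Suppose that $K_{ij}:=\omega C_{ij}/\sqrt{a_ia_j}$ satisfies $\limsup\|K\|<1$. Then
\begin{equation}\label{balance}
\sum_{i,j}u_iC_{ij}v_j(T_{ij}+T_{ji})\le\sum_{i\in V_1}\eta_iu_i^2+\sum_{j\in V_2}\eta_jv_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
Add to $\mu I$ the block $K$ on $V_1\times V_2$ and the block $-K^T$ on $V_2\times V_1$. The resulting matrix lies in $\mathcal Q_\kappa$ for small $\mu$. In \eqref{root}, put $s=\omega\sigma$, with $z_i=\sqrt{a_i}\,y_i$ on $V_1\cup V_2$ and $z_i=0$ elsewhere. The equation becomes
\[
\big[\sigma I+\omega\operatorname{diag}(\eta')+\Sigma\circ g(\omega\sigma)\big]y=0,
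\qquad \Sigma=\begin{bmatrix}0&C\\-C^T&0\end{bmatrix},\quad \eta'_i=\frac{\mu a_i}{\omega^2}.
\]
The matrix in brackets is analytic in $(\sigma,\omega,\eta',p)$ near $(\iota,0,\eta,p^\infty)$. At $\omega=0$ it equals $\sigma I+\Sigma$. The determinant of this normal matrix has a simple zero at $\sigma=\iota$, with left and right null vector $y_0=(u,-\iota v)$, and $\|y_0\|^2=2$. At $p^\infty$ we have $g'_{ij}(0)=-T_{ij}$. The implicit function theorem therefore gives a root with
\[
\sigma=\iota+\frac\omega2\,y_0^*\big[\iota\,\Sigma\circ T-\operatorname{diag}(\eta)\big]y_0+o(\omega).
\]
The quadratic form equals the left side of \eqref{balance} minus its right side. By \eqref{stable}, it cannot be positive.
\end{proof}

\begin{theorem}\label{lower}
Suppose that \eqref{theta} holds. Then there are an admissible distribution on $E_C$ with round-trip lags $R$, two independent sets $Z_0,Z_1$ of $G_I$, and a symmetric matrix $X$ such that
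\begin{enumerate}[i)]
\item $R_{ij}\le8\theta$ on every edge of $G_I$,
\item $\|X\|_S\le4000\,\theta$, and $X_{ij}=R_{ij}$ on every edge of $G_I$ that avoids $Z_0\cup Z_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The distribution is $p^\infty$.

\emph{Step 1: single edges.} Let $\{i,j\}\in E_I$ and $t>q_i+q_j$. Apply Lemma~\ref{osc} with $C=[1]$ and $\omega^2=\mu(a_i+a_j)/t$. Here $K^2\to(q_i+q_j)/t<1$ and $\eta_i+\eta_j=t$. Letting $t$ decrease gives
\[
0<R_{ij}/2\le T_{ij}+T_{ji}\le q_i+q_j\le4\theta .
\]
This proves i), and it shows that $Z_0:=\{i:q_i=0\}$ is independent.

Order $V$ by nondecreasing $q_i$. Let $Z_1$ be the set of vertices with no later neighbor; it is independent. For $i\in U:=V\setminus(Z_0\cup Z_1)$, let $\pi(i)$ be the first neighbor of $i$ that comes after $i$. Then $q_{\pi(i)}\ge q_i>0$.

\emph{Step 2: one bipartition.} Split $V\setminus Z_0$ into $V_1$ and $V_2$. Let $U_1=\{i\in U\cap V_1:\pi(i)\in V_2\}$, and define $U_2$ symmetrically. Let $\mathcal Y$ be the space of $U_1\times U_2$ matrices that are supported on $E_I$ and have zero row and column sums. We claim that
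\begin{equation}\label{dual}
|\langle Y,R\rangle|\le90\theta\quad\text{for every $Y\in\mathcal Y$ of dual norm at most $1$.}
\end{equation}

By (G2), $Y_{ij}=\zeta_iB_{ij}\zeta_j$ with $\|B\|\le1$ and $\sum_{U_1\cup U_2}\zeta_i^2=2$. Extend $Y$ by zero to $V_1\times V_2$. For each $i\in U_1\cup U_2$, put the weight $q_i\zeta_i^2$ on the edge $\{i,\pi(i)\}$. Then add a small positive weight to every edge between $V_1$ and $V_2$. Call the weights $w_{ij}$ and the weighted degrees $d_i$. Since $q_{\pi(i)}\ge q_i$, for a small enough addition we have
\begin{equation}\label{mass}
d_i/q_i\ge\zeta_i^2\ \ \text{on }U_1\cup U_2,\qquad \sum_{i\in V_1\cup V_2}d_i/q_i\le5 .
\end{equation}

Consider a connected component of this bipartite graph, with total weight $W>0$. On it, for $|t|\le2\theta$, let
\[
C_{ij}=\frac{w_{ij}+tY_{ij}}{\sqrt{d_id_j}},\qquad u_i=\sqrt{d_i/W},\qquad v_j=\sqrt{d_j/W}.
\]
The zero sums of $Y$ give $Cv=u$ and $C^Tu=v$. At $t=0$, the Perron--Frobenius theorem shows that $\|C\|=1$ and that this singular value is simple. The derivative at $1$ of the characteristic polynomial of $C^TC$ is thus a nonzero polynomial in $t$. So the singular value $1$ is simple for all but finitely many $t$.

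Take $\omega=\mu/(6\theta)$. Then $\eta_i=36\theta^2/q_i$ and $K_{ij}\to\sqrt{q_iq_j}\,C_{ij}/(6\theta)$. The part of this limit that comes from $w$ has norm at most $1/3$ by \eqref{q}. The part that comes from $tY$ has norm at most $1/3$ by \eqref{mass}. Hence Lemma~\ref{osc} applies. Multiplying \eqref{balance} by $W$ and summing over the components gives
\[
\langle w+tY,\,T+T^T\rangle\le36\theta^2\sum_id_i/q_i\le180\theta^2 .
\]
Now $\langle w,T+T^T\rangle\ge0$. Also $\langle Y,T+T^T\rangle=\langle Y,R\rangle$, by \eqref{lags} and the zero sums. Letting $t\to\pm2\theta$ proves \eqref{dual}.

\emph{Step 3: duality.} By \eqref{dual} and the Hahn--Banach theorem, there is a matrix $X'$ with $\|X'\|_S\le90\theta$ such that $R-X'$ is orthogonal to $\mathcal Y$. Hence, for some numbers $f_i$, we have $R_{ij}-X'_{ij}=f_i+f_j$ on the edges between $U_1$ and $U_2$. On these edges $|f_i+f_j|\le b:=98\theta$. The triangle wave
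\[
\psi(t)=\frac{8b}{\pi^2}\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2}\sin\frac{(2n+1)\pi t}{2b}
\]
equals $t$ on $[-b,b]$, and its coefficients have absolute sum $b$. Each $\sin(\phi_i+\phi_j)$ is an inner product of two unit vectors in the plane, so $\|[\psi(f_i+f_j)]\|_S\le b$. Thus $X''_{ij}:=X'_{ij}+\psi(f_i+f_j)$ agrees with $R$ on the edges between $U_1$ and $U_2$, and $\|X''\|_S\le188\theta$. Extend $X''$ by zero to $V\times V$. If $U_1$ or $U_2$ is empty, take $X''=0$.

\emph{Step 4: averaging.} Choose the bipartition uniformly at random. Let $i,j\in U$ be adjacent, with $i$ before $j$. Either $\pi(i)=j$, or the vertices $i,\pi(i),j,\pi(j)$ are distinct. Each of $(i,j)$ and $(j,i)$ lies in $U_1\times U_2$ with probability $1/8$ in the first case and $1/16$ in the second.

Let $F$ have entries $F_{i\pi(i)}=R_{i\pi(i)}$ for $i\in U$, and zeros elsewhere. It has at most one nonzero entry per row, so $\|F\|_S\le8\theta$. The matrix $16\,\E X''-F-F^T$ agrees with $R$ on the edges inside $U$ and has norm at most $3024\theta$. Let $X$ be its symmetric part.
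\end{proof}

\begin{corollary}\label{cor}
For all sufficiently large $\kappa$, every $G_C\subseteq G_I$ has $\tau_\kappa(G_C)\ge|E_I|\kappa^2/3$.
\end{corollary}
\begin{proof}
Summing the equations $\Lap_l[H_{il}]_i=\one$ gives $\sum_ip_{\{i,l\}}H_{il}/2=|N_I(l)|$. Summing over $l$ gives $\sum_ep_eR_e=4|E_I|$, an analogue of Foster's identity for resistances. By Theorem~\ref{lower}~i), every $\theta$ satisfying \eqref{theta} is at least $|E_I|/2$.
\end{proof}

\section{Interference Graphs That Need Almost All Their Links}
We now construct graphs on which discarding links forces the round-trip lags to have a large Schur multiplier norm. Discarding an edge of a triangle makes one of its round-trip lags the sum of the other two. This alone is not enough, since distances between points on a line also have this property. We therefore mix in diamonds, which cannot reproduce such lags with any conductances.

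In the next lemma, the lags are defined by \eqref{lags} for the triangle or diamond on its own. The conductances $c_e\ge0$ are arbitrary, subject to admissibility.

\begin{lemma}\label{gadget}
\begin{enumerate}[i)]
\item In a triangle $\{i,l,j\}$ with $c_{ij}=0$, we have $R_{il}+R_{lj}=R_{ij}$.
\item Consider a diamond with spine $\{i,j\}$, tips $l,l'$, and all conductances at most $1$. Put
\[
S=R_{il}+R_{lj}-R_{ij},\qquad D=R_{lj}-R_{il},
\]
and define $S',D'$ likewise with $l'$. If $D,D'\ge-1/12$, then $\max(S,S')\ge3/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
In i), $H_{il}=1/c_{il}$, $H_{li}=2/c_{il}$ and $H_{ji}=2/c_{il}+1/c_{lj}$. The other three lags follow by symmetry, and the identity results.

For ii), set
\[
w=c_{ij},\qquad \sigma=\frac1{c_{il}+c_{lj}},\qquad u=\frac{\sigma(c_{il}-c_{lj})}2,\qquad f=\sigma c_{il}c_{lj}.
\]
Define $\sigma',u',f'$ likewise, and let $\rho=1/(w+f+f')$. Then $|u|,|u'|\le1/2$, $\sigma,\sigma',\rho\ge1/2$ and $4f\sigma=1-4u^2$. The closed neighborhoods of $i$ and $j$ are the whole diamond, while that of $l$ is $\{i,j,l\}$. Solving \eqref{lags} gives
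\begin{align*}
H_{ij}&=\rho(2+u+u'), & H_{lj}&=\sigma+(\tfrac12+u)H_{ij}, & H_{jl}&=\frac{\frac12+u+2w\sigma}{w+f},\\
H_{ji}&=\rho(2-u-u'), & H_{li}&=\sigma+(\tfrac12-u)H_{ji}, & H_{il}&=\frac{\frac12-u+2w\sigma}{w+f}.
\end{align*}
Therefore
\begin{equation}\label{SD}
S=2\sigma+\frac{1+4w\sigma}{w+f}-\rho(2-2u^2-2uu'),\qquad D=\rho(5u+u')+\frac{2u}{w+f}.
\end{equation}
By symmetry assume $|u|\le|u'|$, and put $t=\rho f$. If $t>1/2$, then $1/(w+f')=\rho/(1-t)>2\rho$. Since $u'^2+uu'\ge0$, we get $S'\ge2\sigma'\ge1$.

Now let $t\le1/2$. We first check that
\begin{equation}\label{uu}
2-2u^2-2uu'\le1+\tfrac98(1-4u^2).
\end{equation}
If $uu'\ge0$, the left side is at most $2-4u^2$, which suffices. Otherwise, let $u_-$ be the negative one of $u,u'$. The hypothesis on its tip and \eqref{SD} give $-1/12\le\rho(7u_-+1/2)$. Hence $|u|\le|u_-|\le2/21<1/10$. Then $|u|+\frac52u^2\le\frac18$, which implies \eqref{uu} because $|u'|\le1/2$.

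Next, $1/(w+f)=\rho/(1-\rho f')\ge\rho(1+\rho f')$ and $\rho\ge4t\sigma$. Thus
\[
\frac{1+4w\sigma}{w+f}\ge\rho+\rho\cdot\rho f'+4\sigma\cdot\rho w\ge\rho+4t(1-t)\sigma .
\]
By \eqref{uu}, the term subtracted in $S$ is at most $\rho+\frac92t\sigma$. So $S\ge\sigma(2-t/2-4t^2)\ge3\sigma/4\ge3/8$.
\end{proof}

\begin{theorem}\label{main}
For every $0<\delta\le1/6$ there are $c_\delta,C_\delta>0$ with the following property. For every sufficiently large $\Delta$, there is a connected graph $G_I$ with degrees at most $\Delta$ and $N\le\Delta\exp(C_\delta\sqrt{\ln\Delta})$ vertices such that
\begin{enumerate}[i)]
\item every triangle-free subgraph of $G_I$ omits at least $|E_I|/6$ edges,
\item for all sufficiently large $\kappa$, every $G_C\subseteq G_I$ that omits at least $\delta|E_I|$ edges satisfies
\[
\tau_\kappa(G_C)\ge c_\delta\sqrt\Delta\,|E_I|\kappa^2\ge\frac{c_\delta}{14}\sqrt\Delta\;\tau_\kappa(G_I).
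\]
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
\eta=\frac\delta4,\quad h=\Big\lceil\frac{12}\eta\Big\rceil+2,\quad \epsilon=\frac{\eta^2}{3h^4},\quad
d=\Big\lfloor\frac{\Delta-2}3\Big\rfloor,\quad n=\Big\lfloor\frac{\epsilon^2d}h\Big\rfloor-1,\quad \Gamma=\sqrt{\frac{\epsilon n}{12000}} .
\]
For fixed $\delta$ and large $\Delta$, the number $\Gamma$ is of order $\sqrt\Delta$.

\emph{Step 1: blocks.} We use the construction of Behrend \cite{Behrend} and Ruzsa and Szemer\'edi \cite{RS}. Let $\nu=\lceil\sqrt{\ln d}\rceil+2$ and $b=\lceil(\nu d)^{1/(\nu-2)}\rceil$. The squared norm takes at most $\nu b^2$ values on $\{1,\dots,b\}^\nu$. So this grid contains a set $\mathcal S$ of $d$ points on one sphere. Let $V=\{0,\dots,h-1\}\times\mathbb Z_{hb}^\nu$; its size satisfies the stated bound. The \emph{blocks} are the sets
\[
\{(t,y+ts):0\le t<h\},\qquad y\in\mathbb Z_{hb}^\nu,\ s\in\mathcal S .
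\]
Each vertex lies in $d$ blocks, two vertices lie in at most one, and there are $M=Nd/h$ blocks.

Suppose that three vertices, at levels $t_1<t_2<t_3$, lie pairwise in blocks with slopes $s_{12},s_{23},s_{13}$. Then $(t_2-t_1)s_{12}+(t_3-t_2)s_{23}=(t_3-t_1)s_{13}$ modulo $hb$. All coordinates on both sides lie in $[0,hb)$, so this holds in the integers. By strict convexity the three slopes are equal, and the three vertices lie in one block.

\emph{Step 2: the graph.} Independently in each block, place one \emph{gadget}. With probability $1-\eta$ it is a uniformly random triangle, and with probability $\eta$ a uniformly random diamond. Every possible gadget has probability at least $\eta/h^4$. Choose a vertex in each component of the union, and join these vertices by a path of bridges.

The resulting graph $G_I$ is connected and has degrees at most $3d+2\le\Delta$. Also $3M\le|E_I|\le5M+N\le6M$. The gadgets are edge-disjoint and each contains a triangle, which proves i). By Step~1, every triangle of $G_I$ lies in one gadget. Hence each $\Lap_l$ is a direct sum over the gadgets and bridges at $l$, and the lags of a gadget can be computed from that gadget alone.

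\emph{Step 3: a union bound.} A \emph{pattern} consists of two sets $Z_0,Z_1\subseteq V$ and a matrix
\begin{equation}\label{pattern}
P=\frac\Gamma n\sum_{t=1}^n(\sigma_t\sigma_t'^T+\sigma'_t\sigma_t^T),\qquad\sigma_t,\sigma'_t\in\{\pm1\}^N .
\end{equation}
There are at most $4^{N(n+1)}\le4^{\epsilon^2M}$ patterns. Given a pattern, put $Z=Z_0\cup Z_1$. We use three terms.
\begin{itemize}
\item An ordered triple $(i,l,j)$ of distinct vertices outside $Z$ is \emph{flat} if $P_{il}+P_{lj}-P_{ij}\le1/8$ and $P_{il}\le P_{lj}$.
\item A gadget is \emph{forbidden} if it has an edge inside $Z_0$ or inside $Z_1$, or if it is a diamond that can be labeled with spine $\{i,j\}$ and tips $l,l'$ so that $(i,l,j)$ and $(i,l',j)$ are both flat.
\item A gadget is \emph{rigid} if it is a triangle that avoids $Z$ and has no flat ordering.
\end{itemize}
We claim that the gadgets can be chosen so that, for every pattern,
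\begin{equation}\label{alt}
\text{more than $2\epsilon M$ of them are forbidden, or all but at most $4\eta M$ are rigid.}
\end{equation}

Fix a pattern. Suppose first that at least $\eta M$ blocks admit a forbidden gadget. Then the expected number of forbidden gadgets chosen is at least $3\epsilon M$. By Hoeffding's inequality, \eqref{alt} fails with probability at most $e^{-2\epsilon^2M}$.

Suppose next that fewer than $\eta M$ blocks admit one. Every other block has at most two vertices in $Z$, and at most one flat triple $(i,l,j)$ for each ordered pair $(i,j)$. It thus has at most $2\binom{h-1}2+h(h-1)\le2h(h-1)$ non-rigid triangles. This is a fraction at most $12/(h-2)\le\eta$ of its triangles. The expected number of non-rigid gadgets chosen, including diamonds, is therefore at most $3\eta M$. So \eqref{alt} fails with probability at most $e^{-2\eta^2M}\le e^{-2\epsilon^2M}$.

Since $4<e^2$, the union bound proves the claim. Fix such a choice of gadgets.

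\emph{Step 4: a fast design omits few links.} Let $\theta=\epsilon M\Gamma/4000$, and suppose that $G_C$ satisfies \eqref{theta}. Take the distribution, the sets $Z_0,Z_1$ and the matrix $X$ from Theorem~\ref{lower}. Multiply all conductances by $\epsilon M$, and accordingly divide $R$ and $X$ by $\epsilon M$. Now $\|X\|_S\le\Gamma$. As the probabilities sum to $1$, at most $\epsilon M$ gadgets have a conductance above $1$.

We approximate $X$ by Maurey's sampling argument. By (G3) and symmetry, $X=\Gamma\,\E(\sigma\sigma'^T+\sigma'\sigma^T)$ for some random sign vectors. Form $P$ as in \eqref{pattern} from $n$ independent samples. By Chebyshev's inequality,
\[
\Pr\big(|P_{ij}-X_{ij}|>1/24\big)\le2304\,\Gamma^2/n\le\epsilon/5 .
\]
Call a gadget \emph{accurate} if $|P_{ij}-X_{ij}|\le1/24$ on all its edges. Each gadget has at most five edges, so we can fix $P$ such that at most $\epsilon M$ gadgets are not accurate.

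Consider the pattern $(Z_0,Z_1,P)$. Since $Z_0$ and $Z_1$ are independent, a forbidden gadget of $G_I$ is a diamond with two flat triples. It avoids $Z$, so $X=R$ on its edges. If it is accurate, then $S,S'\le1/4$ and $D,D'\ge-1/12$. By Lemma~\ref{gadget}~ii), it then has a conductance above $1$. Hence at most $2\epsilon M$ gadgets are forbidden. By \eqref{alt}, all but at most $4\eta M$ are rigid.

An accurate rigid triangle lies entirely in $G_C$. Otherwise Lemma~\ref{gadget}~i) would give it a flat ordering, after naming the ends of the missing edge so that $P_{il}\le P_{lj}$. So at most $(4\eta+\epsilon)M\le5\eta M$ gadgets lose an edge. By admissibility each gadget stays connected, and thus loses at most two edges, and no bridge is lost. Therefore $G_C$ omits at most $10\eta M<\delta|E_I|$ edges.

Consequently, every $G_C$ that omits at least $\delta|E_I|$ edges has
\[
\liminf_{\kappa\to\infty}\frac{\tau_\kappa(G_C)}{\kappa^2}\ge\theta\ge\frac{\epsilon\Gamma|E_I|}{24000}.
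\]
There are finitely many subgraphs, so the first inequality in ii) follows. The second follows from Theorem~\ref{upper}.
\end{proof}

\begin{remark}\label{gap}
The eigenvalue $\gamma$ of \cite{SP16} does not detect this loss. The gap $1-\gamma$ is the minimum over $l$ of the second smallest eigenvalue of the full Laplacian of the network on $\tilde N_I(l)$. By \eqref{ground} and interlacing, every $G_m$ carries a distribution with $1-\gamma\ge1/(8|E_I|)$. On the graph of Theorem~\ref{main}, any distribution on $E_I$ gives some gadget probability at most $1/M$. Take a vertex $l$ of that gadget, and use the indicator of its neighbors in the gadget as a test vector. Its energy is at most $1/(2M)$, and its squared distance from the constants is at least $1/2$. Hence $1-\gamma\le1/M\le6/|E_I|$. The best gaps on $G_m$ and on $G_I$ thus differ by a factor of at most $48$, while the time constants differ by a factor of order $\sqrt\Delta=N^{1/2-o(1)}$.
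\end{remark}

\begin{remark}
In the graph of Theorem~\ref{main}, adjacent players have at most two common neighbors. Each exchange therefore carries a bounded number of scalars, and the separation also holds when transmitted scalars are counted instead of iterations.
\end{remark}

\section{Conclusions}
For unconstrained quadratic games with a sufficiently large condition number and constant step sizes, uniform gossip on the whole interference graph is worst-case optimal up to a constant factor. Passing to a maximal triangle-free subgraph costs a factor $O(\sqrt\Delta)$. On some graphs, no choice of subgraph, probabilities and step sizes avoids this factor. The cause is that relaying makes the lags unequal in a pattern that a game can exploit. The threshold on $\kappa$ comes from a compactness argument and is not explicit. We have not treated constrained or non-quadratic games, or modified algorithms that compensate for their lags.

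\end{document}
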